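# Logarithmic regularity and minimax rates for the velocity of Fréchet regression curves in spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Fréchet regression is studied for time correlated curve data in the sphere $\mathbb S_d$, $d\ge2$, when the curves may spread up to the injectivity radius. The Fréchet weights are known and bounded, the curves have bounded speed, the theoretical loss grows quadratically, and the sample is geometrically strongly mixing. For nonnegative weights, which include the case of the Fréchet mean curve, the predictor is estimated at rate $n^{-1/2}$ in the supremum geodesic distance. Its velocity is much harder to estimate. If the data curves have uniformly Hölder velocities, the velocity of the predictor has a logarithmic modulus of continuity in $L^2$, which is sharp even when every data curve is a geodesic. The minimax rate for this velocity in $L^q$, $2\le q<\infty$, is $(\log n)^{-1/q}$. More generally, if the data keep a distance $r$ from the antipode of the predictor, and $b=\max\{r,n^{-1/2}\}$ is small, the rate is $n^{-1/2}b^{-1}(\log(1/b))^{-1/q}$. Under a bound on the speed alone the logarithmic factor disappears, so that no estimator is uniformly consistent when $r=0$. Finally, signed weights raise the minimax rate in the supremum distance to $(\log n/n)^{1/2}$.

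*Keywords.* Fréchet functional regression, injectivity radius, minimax lower bound, time correlated spherical curve data, velocity estimation.

## 1 Introduction

Fréchet mean curves are the starting point of functional data analysis in Riemannian manifolds (see [5], [11]). Dai and Müller [5] obtained the rate $n^{-1/2}$ in the supremum geodesic distance for independent Lipschitz curves, confined to a ball of radius strictly smaller than the injectivity radius. Minimax rates for mean and covariance functions, several of which agree with the Euclidean ones, were recently derived by Chang and Hu [4]. For dependent data in positive curvature, Rico and Schötz [16] give finite-sample bounds for Fréchet means on convex sets of small circumradius. Fréchet regression, in which the mean is replaced by a weighted mean, was introduced by Petersen and Müller [15].

Concentration in a small ball ensures uniqueness of the mean [1], and convexity assumptions allow barycenters of moving measures to be differentiated [2]. For more dispersed data, the cut locus of a Fréchet mean still has probability zero ([10], [12]), but the Hessian of the loss may degenerate and slow the convergence ([8], [9], [14]). That degeneracy is excluded in this paper by a quadratic growth condition. The slow rates found here have a different origin.

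Torres-Signes, Frías and Ruiz-Medina [18] extended global Fréchet regression to time correlated manifold-valued curves, and established uniform weak consistency without a rate. Two of their assumptions motivate our work. The data curves and their mean curve are Lipschitz, and the radius of the ball containing the data is the injectivity radius itself. We ask how far consistency can be strengthened at this radius. In particular, we ask whether the velocity of the predictor, the quantity that a Lipschitz condition controls, can be estimated. In Euclidean space it is an average of the observed velocities, and is estimated at rate $n^{-1/2}$.

We answer for spheres of dimension at least two, with known bounded weights, bounded speeds, quadratic growth and geometric mixing. At the injectivity radius the minimax rates are as follows.

| Weights | Data curves | Supremum distance | Velocity in $L^q$, $2\le q<\infty$ |
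|---|---|---|---|
| nonnegative | bounded speed | $n^{-1/2}$ | no uniform consistency |
| nonnegative | Hölder velocity | $n^{-1/2}$ | $(\log n)^{-1/q}$ |
| signed | either of these | $(\log n/n)^{1/2}$ | not treated |

For nonnegative weights we also determine the whole transition to the parametric rate as the radius decreases. We know of no earlier minimax result for the velocity in this regime.

The logarithm has a geometric explanation. A curve passing at distance $b$ from the antipode of the predictor reverses its pull within a time of order $b$. During its approach and departure it also removes from the Hessian an amount whose time integral is of order $\log(1/b)$ times its mass. Since the Hessian stays positive, such passages can affect the velocity during only a fraction $1/\log(1/b)$ of the time. Theorem 1 makes this precise through an energy estimate, which is the main new tool. Summing deviations from affine functions over all scales is in the spirit of Dorronsoro [6], and a logarithmic seminorm of the same type occurs for transport equations in [3]. The remaining tools are standard: semiconcavity as in [10], chaining and peeling ([17], [20]), a one-step Newton correction, and the testing bounds of Le Cam and Fano [19].

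Section 2 collects preliminaries. Section 3 introduces the assumptions and the estimators. The main results are stated in Section 4, and the examples behind the lower bounds are constructed in Section 5. Section 6 contains final comments. The proofs are given in Appendices A–D.

## 2 Preliminaries

Let $\mathcal M=\mathbb S_d\subset\mathbb R^{d+1}$, $d\ge2$, with geodesic distance $d_{\mathcal M}$, and let $\mathcal T=[0,1]$. The injectivity radius is $\pi$, and every exponential map is 1-Lipschitz. Put
$$\rho(y,p)=\tfrac12 d_{\mathcal M}(y,p)^2,\qquad s(y,p)=\pi-d_{\mathcal M}(y,p).$$
Thus $s(y,p)$ is the distance from $y$ to the antipode of $p$. The function $\rho$ is $\pi$-Lipschitz in each argument. If $\vartheta=d_{\mathcal M}(y,p)\in(0,\pi)$, its Riemannian Hessian in $p$ has eigenvalue $1$ along $\log_py$, and $\vartheta\cot\vartheta$ on the orthogonal complement.

We extend $\rho$ by $\rho(y,p)=\rho(y/|y|,p/|p|)$, and write $D$ for Euclidean derivatives in $(y,p)\in\mathbb R^{2d+2}$.

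**Lemma 1.** *Let $y,p,y',p'\in\mathcal M$ and $s=s(y,p)>0$. At $(y,p)$,*
$$|D^k\rho|\le Cs^{1-k}\quad(k=1,2,3),\qquad D^2\rho[\xi,\xi]\le C|\xi|^2,\tag{1}$$
$$|D^k\rho[(v',v),\cdot\,]|\le C\,(|v'+v|+s|v|)\,s^{1-k}\quad(k=2,3).\tag{2}$$
*Moreover,*
$$|\rho(y,p')-\rho(y,p)-\rho(y',p')+\rho(y',p)|\le C\,d_{\mathcal M}(y,y')\,d_{\mathcal M}(p,p')/s.\tag{3}$$
*If $f(x)=\rho(y,\exp_px)$ and $|x_0|\le s/2$, then for every tangent vector $x$,*
$$|f(x)-f(x_0)-Df(x_0)(x-x_0)|\le C|x-x_0|^2/s.\tag{4}$$

### 2.1 Fréchet weights and the predictor

Let $(X,Y)$ be a regressor curve and a response curve. In [18], the weight attached to $X$ for prediction at a curve $x$ is
$$W=1+\big\langle\sqrt{\mathcal K}\,\bar x,\ \mathcal R_X^{-1}\sqrt{\mathcal K}\,\bar X\big\rangle .$$
Here bars denote centered logarithms at the Fréchet mean curve of $X$, $\mathcal R_X$ is the covariance operator of $\bar X$, and $\mathcal K$ is a smoother. We use only $EW=1$ and bounds on $W$. The theoretical loss and predictor are
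$$F(t,p)=E[W\rho(Y(t),p)],\qquad m(t)=\arg\min_{p\in\mathcal M}F(t,p).$$
When $m$ is continuous, it minimizes the integrated loss over all continuous curves. We do not restrict this minimization to the support of the response, as is done in [18]. The choice $W\equiv1$ gives the Fréchet mean curve of $Y$.

Throughout, the weights are observed. This corresponds to the case in [18] where the first two moments of the regressor are specified.

## 3 Fréchet regression up to the injectivity radius

### 3.1 Model assumptions

Fix $A\ge1$, $B\ge2$, $h\in(0,1)$ and $a>0$. For $\alpha\in[0,1]$ and $r\ge0$, let $\mathcal P(\alpha,r)$ be the class of processes $\{(W_i,Y_i),\ i\in\mathbb Z\}$ satisfying the following conditions, where $(W,Y)=(W_0,Y_0)$.

- **(i)** The process is strictly stationary, and its strong mixing coefficient at lag $i\ge1$ is at most $e^{-ai}$.
- **(ii)** $EW=1$ and $0\le W\le B$.
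- **(iii)** $Y$ is continuously differentiable, $|\dot Y|\le A$, and $|\dot Y(t)-\dot Y(t')|\le2A|t-t'|^\alpha$.
- **(iv)** $F(t,p)-F(t,m(t))\ge\frac h2\,d_{\mathcal M}(p,m(t))^2$ for all $t$ and $p$.
- **(v)** Almost surely, $d_{\mathcal M}(Y(t),m(t))\le\pi-r$ for all $t$.

Let $\mathcal P^\pm(\alpha)$ be the class obtained by taking $r=0$ and replacing $0\le W\le B$ by $|W|\le B$.

**Remark 1.** For $\alpha=0$, the last inequality in (iii) is automatic. Condition (iv) quantifies the separation of the minimizer, pointwise in $t$. For $W\equiv1$, the value $r=0$ corresponds to the radius allowed in [18], and a fixed $r>0$ to the radius allowed in [5]. No density is assumed.

The constants $c,C,b_0$ are positive and may depend on $d,A,B,h,a,\alpha,q$ and on the order of a moment, but not on $n$, $r$ or the law. We write $\|\cdot\|_k$ for moments and $\|\cdot\|_{L^q}$ for norms in $t$.

### 3.2 Formulation of the empirical predictor and its velocity

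Let $P_n$ denote the average over $(W_1,Y_1),\dots,(W_n,Y_n)$. Let $\widehat m(t)$ be any jointly measurable choice of minimizers of $p\mapsto P_n[W\rho(Y(t),p)]$. Put
$$b=\max\{r,n^{-1/2}\}.$$
For $b<1/4$, choose $j$ with $\sqrt b\le2^{-j}<2\sqrt b$. On each dyadic interval $[t_0,t_0+2^{-j})$ define
$$\widetilde v=2^j\big(\widehat m(t_0+2^{-j})-\widehat m(t_0)\big).$$

If $r\le n^{-1/2}$, the velocity estimator is $\widehat v=\widetilde v$. Otherwise, one Newton step is added. Let $\chi(u)=\min\{1,(2u-1)_+\}$ and
$$K(y,p)=\chi(s(y,p)/b)\,D^2\rho(y,p),$$
with $K=0$ when $s(y,p)\le b/2$. Denote its blocks by $K_{pp}$, $K_{py}$, and so on. At each $t$ set
$$\widehat Q=P_n[WK_{pp}(Y,\widehat m)]+\widehat m\widehat m^{T},\qquad \widehat G=P_n[WK_{py}(Y,\widehat m)\dot Y].$$
Let $\widehat Q_+$ be obtained from $\widehat Q$ by raising every eigenvalue smaller than $h$ to $h$. Then
$$\widehat v=\widetilde v-\widehat Q_+^{-1}(\widehat Q\widetilde v+\widehat G).\tag{5}$$

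## 4 Regularity and minimax rates of the predictor

Let $\Pi_j$ replace a function by its averages on the dyadic intervals of length $2^{-j}$.

**Theorem 1.** *Under (ii)–(iv), the predictor $m$ is Lipschitz with constant $C$. If $\alpha>0$, then*
$$\int_0^1\!\!\int_0^1\frac{|\dot m(t)-\dot m(t')|^2}{|t-t'|}\,dt\,dt'\le C,\qquad \|\dot m-\Pi_j\dot m\|_{L^2}^2\le\frac C{j+1}.\tag{6}$$
*For every large $j$, there is a law satisfying (ii)–(iv), with $W\equiv1$ and with every data curve a geodesic, such that $\|\dot m-\Pi_j\dot m\|_{L^2}^2\ge c/j$.*

Constant curves are counted as geodesics. The next theorem is the main statistical result. The infimum runs over all estimators based on $n$ observations.

**Theorem 2.** *Let $2\le q<\infty$ and $b=\max\{r,n^{-1/2}\}\le b_0$. Put $\lambda=\log(1/b)$ if $\alpha>0$, and $\lambda=1$ if $\alpha=0$. Then*
$$\frac{c}{b\sqrt n\,\lambda^{1/q}}\le\inf_{v_n}\ \sup_{\mathcal P(\alpha,r)}\Big(E\|v_n-\dot m\|_{L^q}^q\Big)^{1/q}\le\frac{C}{b\sqrt n\,\lambda^{1/q}}.\tag{7}$$
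*The upper bound is attained by $\widehat v$. The lower bound already holds for independent observations with $W\equiv1$ and, if $\alpha>0$, with every data curve a geodesic.*

At $r=0$, the risk is therefore of order $(\log n)^{-1/q}$ when $\alpha>0$, however smooth the data are. It is bounded away from zero when $\alpha=0$.

The lower bound persists under the common mean assumption of [18].

**Corollary 1.** *Let the regressors be independent, with a known law whose Fréchet mean curve is a constant $o$. Fix $x$ such that $W$ is nonconstant and $0\le W\le B$. Then the lower bound in (7) holds for estimators based on $(X_i,Y_i)$, $i\le n$, with $c$ also depending on $\operatorname{Var}W$. It holds even over responses whose Fréchet mean curve is $o$ and which lie in the ball of radius $\pi-2b$ centered at $o$.*

For the predictor itself, the rate depends on the sign of the weights.

**Theorem 3.** *For $\alpha\in[0,1]$ and large $n$,*
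$$\inf_{m_n}\sup_{\mathcal P(\alpha,0)}E\sup_td_{\mathcal M}(m_n(t),m(t))\asymp\frac1{\sqrt n},\qquad \inf_{m_n}\sup_{\mathcal P^\pm(\alpha)}E\sup_td_{\mathcal M}(m_n(t),m(t))\asymp\sqrt{\frac{\log n}n}.$$
*Both rates are attained by $\widehat m$.*

No common mean of regressor and response is imposed in Theorem 3.

The proofs start from one observation. With $s(t)=s(Y(t),m(t))$, minimality of $m(t)$ forces $E[W/s(t)]\le C$ when $W\ge0$. On an interval of length $\ell$, the squared deviation of $\dot m$ from its average is then controlled by the curves for which $s$ is of order $\ell$. A curve far from the antipode contributes little by cancellation. A curve close to it contributes at most a constant, because its singular terms reduce to a total derivative and a term of favorable sign. Summing over $\ell$ gives (6).

**Remark 2.** For nonnegative weights, Lemma 2 below also shows that almost every curve of positive weight avoids the antipode of $m$ at all times. Hence, under (ii)–(iv), neither this property nor the Lipschitz continuity of $m$ has to be assumed.

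## 5 Examples in the sphere

Fix orthonormal vectors $o,\mathbf u_1,\mathbf u_2$. For small $b$, we construct a positive measure $\nu$ on curves in their span. It has total mass at most one and is invariant under the reflections $\mathbf u_1\mapsto-\mathbf u_1$ and $\mathbf u_2\mapsto-\mathbf u_2$. With
$$\Lambda(t)=\int\frac{\partial^2}{\partial x^2}\rho\big(y(t),\exp_o(x\mathbf u_1)\big)\Big|_{x=0}\,\nu(dy),$$
it has the following two properties.

- **(a)** For every $t$, $s(y(t),o)\ge2b$ on the support of $\nu$, and $\int s(y(t),o)^{-1}\nu(dy)\le C$.
- **(b)** There are at least $c/(b\lambda)$ disjoint intervals $[t_i,t_i']\subset\mathcal T$, each of length at most $Cb$, with $|\Lambda(t_i)-\Lambda(t_i')|\ge2$.

Write $\beta=2b$ in Examples 1 and 2.

**Example 1 (geodesics, $\alpha>0$).** Let $L=\beta\log(1/\beta)$ and $t_i=iL$ for $0\le i<N=\lfloor1/L\rfloor$. Give mass $\beta/4$ to each unit-speed geodesic
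$$y(t)=-\cos(t-t_i)\,(\cos\beta\,o\pm\sin\beta\,\mathbf u_2)\pm\sin(t-t_i)\,\mathbf u_1,$$
with the two signs chosen independently.

Put $\tau=t-t_i$ and $s=s(y(t),o)$. Then $\cos s=\cos\beta\cos\tau$, so $\max\{\beta,|\tau|\}\le s\le\pi/2$. Therefore
$$\int\frac{\nu(dy)}{s(y(t),o)}\le2+\frac{2\beta}L(1+\log N)\le C,$$
which is (a). The Hessian formula of Section 2 gives $\Lambda(t)=N\beta-\beta\sum_i\phi(t-t_i)$, where
$$\phi(\tau)=\frac{\sin^2\beta\cos^2\tau}{\sin^2s}\big(1+(\pi-s)\cot s\big).$$
We have $\beta\phi(0)\ge3$ and $0\le\phi(\tau)\le C\beta^2\max\{\beta,|\tau|\}^{-3}$. Take $t_i'=t_i+K_0\beta$, with $K_0$ a large constant. For small $\beta$ we have $K_0\beta\le L/2$, and
$$\beta\sum_l\phi(t_i'-t_l)\le CK_0^{-3}+C(\beta/L)^3\le1.$$
Thus $\Lambda(t_i')-\Lambda(t_i)\ge2$, and (b) holds.

**Example 2 (small circles, $\alpha=0$).** Give mass $\beta/4$ to each of the four curves
$$y(t)=-\cos\beta\,o+\sin\beta\,\big(\pm\cos(t/\beta)\,\mathbf u_1\pm\sin(t/\beta)\,\mathbf u_2\big).$$
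Their speed is at most one and $s(y(t),o)=\beta$, so (a) holds. Moreover,
$$\Lambda(t)=\beta-\beta\sin^2(t/\beta)\big(1+(\pi-\beta)\cot\beta\big).$$
Property (b) holds with the intervals $[i\pi\beta,(i+\frac12)\pi\beta]$ contained in $\mathcal T$.

**Example 3 (signed weights).** Let $\beta=n^{-1/4}$ and $N=\lfloor n^{1/10}\rfloor$. Fix a smooth function $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi(1/2)=1$. For independent uniform signs $\sigma_0,\dots,\sigma_{N-1}$, put
$$y_\sigma(t)=-\exp_o\Big(\beta\mathbf u_2+\beta\sum_l\sigma_l\varphi(Nt-l)\,\mathbf u_1\Big).$$
Since $\beta N^2\to0$, these curves satisfy (iii) for every $\alpha$ when $n$ is large.

Define laws $P^{(i)}$, $0\le i<N$, as follows. With probability $1/2$, $Y\equiv o$ and $W=2$. Otherwise $Y=y_\sigma$, and $W=\pm1$ with conditional mean $\theta\sigma_i$. Here $\theta$ is a small multiple of $(\log n/n)^{1/2}$. A constant proportion of the curves is now close to the antipode of $o$, but their effects on the Hessian nearly cancel.

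## 6 Final comments

For nonnegative weights, under (i)–(iv), consistency in the supremum distance can be improved to the parametric rate all the way to the injectivity radius. The velocity retains that rate only while the data keep a fixed distance from the antipode, and its rate is logarithmic at best once this distance falls to $n^{-1/2}$.

Several questions are not settled here. For $1\le q<2$ the proof of the lower bound in (7) remains valid, but we have only the upper bound inherited from $q=2$. The estimator (5) uses $r$ and $h$. We have not treated estimated weights, the velocity under signed weights, or other manifolds.

## Appendices

### A Proof of Theorem 1

**Proof of Lemma 1.** The derivative bounds are immediate on the compact set $s\ge\pi/3$, where $\rho$ is smooth. For $s<\pi/3$, put $\omega=y/|y|+p/|p|$. Then
$$\rho=\Phi(\omega),\qquad\Phi(\omega)=\tfrac12\big(\pi-2\arcsin(|\omega|/2)\big)^2,\qquad 2s/\pi\le|\omega|\le s.$$
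The function $\Phi(\omega)+\pi|\omega|$ has bounded derivatives up to order three on $0<|\omega|\le1$, and $-\pi|\omega|$ is concave. This proves (1).

For (2), write $(v',v)=(v'+v,0)+(-v,v)$ and apply (1) to the first term. For the second, $D\rho[(-v,v)]=D\Phi(\omega)\zeta$, where $\zeta=D\omega[(-v,v)]$ is smooth, with derivatives bounded by $C|v|$. On $\mathcal M\times\mathcal M$ we have $\zeta=(yy^T-pp^T)v$, so $|\zeta|\le2s|v|$. Differentiating once and twice gives the bounds $C|v|$ and $C|v|/s$.

If both distances in (3) are at most $s/4$, integrate (1) over the product of the two geodesics. Otherwise, bound the left side by $2\pi$ times the smaller distance. Similarly, (4) follows from (1) when $|x-x_0|\le s/4$, and from the Lipschitz bound otherwise. ∎

Put $z(t)=(Y(t),m(t))$ and $s(t)=s(z(t))$. Expressions multiplied by $W$ are understood to vanish on $\{W=0\}$.

**Lemma 2.** *Assume (ii)–(iv). Then*
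$$\sup_tE[W/s(t)]\le C.\tag{8}$$
*The curve $m$ is $C$-Lipschitz, and $\min_ts(t)>0$ almost surely on $\{W>0\}$. The matrix $H(t)=E[WD_p^2\rho(z(t))]$ satisfies $Hm=0$ and $H[v,v]\ge h|v|^2$ for $v\perp m$. For almost every $t$,*
$$E\big[WD^2\rho(z)[\dot z,(0,v)]\big]=0\qquad\text{for all }v\in\mathbb R^{d+1}.\tag{9}$$

**Proof.** Fix $p=m(t)$ and an orthonormal tangent basis $v_1,\dots,v_d$. Let
$$\mathcal D_\tau(y)=\tau^{-2}\sum_k\big[\rho(y,\exp_p\tau v_k)+\rho(y,\exp_p(-\tau v_k))-2\rho(y,p)\big].$$
Since $\exp_p$ is 1-Lipschitz, $\mathcal D_\tau\le d$. As $\tau\downarrow0$, it tends to $1+(d-1)\vartheta\cot\vartheta$, where $\vartheta=d_{\mathcal M}(y,p)$, and to $-\infty$ if $\vartheta=\pi$.

Minimality gives $E[W\mathcal D_\tau(Y(t))]\ge0$. By Fatou's lemma, $E[W(1-\vartheta\cot\vartheta)]\le2$. The function $1-\vartheta\cot\vartheta$ is nonnegative, and equivalent to $\pi/(\pi-\vartheta)$ near $\pi$. This proves (8).

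By (4), (8) and dominated convergence, $F(t,\cdot)$ can be expanded to second order along each geodesic from $p$. Hence $E[WD_p\rho(z(t))]=0$, and $H\ge h$ on the tangent space. Homogeneity gives $D_p^2\rho\,p=-D_p\rho$, so $Hp=0$.

Let $p'=m(t')$. Add (iv) at $t$ and at $t'$, and apply (3) and (8), to obtain
$$h\,d_{\mathcal M}(p,p')^2\le C|t-t'|\,d_{\mathcal M}(p,p').$$
So $m$ and $s$ are Lipschitz. If $s$ had a zero, $\int dt/s$ would diverge, which (8) excludes almost surely on $\{W>0\}$.

Thus $D_p\rho(z(t))$ is absolutely continuous, with derivative bounded by $C/s(t)$. Fubini's theorem, (8) and $E[WD_p\rho(z(t))]=0$ now give (9). ∎

For $0<\ell\le1$ define
$$\psi_\ell(s)=\min\{1/\ell,\ \ell/s^2\}.$$
Let $I=[t_0,t_0+\ell]\subset\mathcal T$. Call a curve *near* on $I$ if $\min_Is<\ell$, and *far* otherwise. Since $s$ is Lipschitz,
$$\int_I\psi_\ell(s(t))\,dt\ge c\ \text{ for near curves},\qquad\max_Is\le C\min_Is\ \text{ for far curves}.\tag{10}$$
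Let $w$ be the average of $\dot m$ on $I$, and put
$$e=\dot m-w,\qquad\eta=\dot Y-\dot Y(t_0),\qquad\xi=(\dot Y(t_0),w).$$
Then $\xi$ is constant in $t$, $\dot z=\xi+(\eta,e)$, $|\eta|\le C\ell^\alpha$, and $\int_Ie=0$.

**Lemma 3 (energy estimate).** *Under (ii)–(iv),*
$$\int_I|e|^2\,dt\le C\int_IE[W\psi_\ell(s(t))]\,dt+C\ell^{1+\alpha}.\tag{11}$$

**Proof.** Take $v=e(t)$ in (9). By (1) and (8), the term containing $\eta$ is $O(\ell^\alpha)$. Hence
$$\int_IH[e,e]\,dt\le E[W\mathcal J]+C\ell^{1+\alpha},\qquad\mathcal J=-\int_ID^2\rho(z)[\xi,(0,e)]\,dt.$$

For a near curve, substitute $(0,e)=\dot z-\xi-(\eta,0)$. This gives
$$\mathcal J=-\Big[D\rho(z)\xi\Big]_{t_0}^{t_0+\ell}+\int_ID^2\rho(z)[\xi,\xi]\,dt+\int_ID^2\rho(z)[\xi,(\eta,0)]\,dt.$$
The first term is bounded because $|D\rho|\le C$. The second is at most $C\ell$ by the one-sided bound in (1). The third is at most $C\ell^\alpha\int_Idt/s$.

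For a far curve, use $\int_Ie=0$ to replace $D^2\rho(z(t))$ by $D^2\rho(z(t))-D^2\rho(z(t_0))$. The bound on $D^3\rho$ gives $\mathcal J\le C\ell^2/\min_Is^2$.

By (10), in both cases
$$\mathcal J\le C\int_I\psi_\ell(s)\,dt+C\ell^\alpha\int_I\frac{dt}s.$$
Multiply by $W\ge0$, take expectations and use (8). Finally, $H[e,e]\ge h(|e|^2-\langle e,m\rangle^2)$, and
$$\langle e(t),m(t)\rangle=-\frac1\ell\int_I\langle\dot m(t'),m(t)-m(t')\rangle\,dt'=O(\ell).$$
This proves (11). ∎

**Proof of (6).** Put $e_j=\dot m-\Pi_j\dot m$ and
$$\mathcal E_j=\int_0^1E[W\psi_{2^{-j}}(s(t))]\,dt+2^{-j\alpha}.$$
Two geometric series give $\sum_{j\ge0}\psi_{2^{-j}}(s)\le4/s$. Thus, for $\alpha>0$, (8) and (11) yield
$$\sum_{j\ge0}\mathcal E_j\le C,\qquad\|e_j\|_{L^2}^2\le C\mathcal E_j.\tag{12}$$
Since $\|e_j\|_{L^2}$ is nonincreasing, the second bound in (6) follows.

If $2^{-j-2}<|t-t'|\le2^{-j-1}$, both points lie in an interval $I\subset\mathcal T$ of length $2^{-j}$ with endpoints in $2^{-j-1}\mathbb Z$. These intervals cover almost every point at most twice, and
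$$\iint_{I\times I}|\dot m(t)-\dot m(t')|^2\,dt\,dt'=2^{1-j}\int_I|e|^2\,dt.$$
Such pairs therefore contribute at most $C\mathcal E_j$ to the double integral. Pairs with $|t-t'|>1/2$ contribute at most $C$. Summing over $j$ proves the first bound. Sharpness is proved in Appendix D. ∎

### B Upper bounds in Theorem 3

We use two published inequalities for a function $f$ of $(W,Y)$ under (i). For even $k\ge4$, the Rosenthal inequality in [7, Section 1.4.1, Theorem 2] gives
$$\|P_nf-Ef\|_k\le C\big(n^{-1/2}\|f\|_3+n^{-1+1/k}\|f\|_{k+1}\big).\tag{13}$$
If $|f|\le1$ and $n\ge4$, then [13, Theorem 1] gives
$$P(n|P_nf-Ef|\ge x)\le2\exp\Big(-\frac{cx^2}{n+x\log n\log\log n}\Big).\tag{14}$$
Put $\Delta=\sup_td_{\mathcal M}(\widehat m(t),m(t))$.

**Nonnegative weights.** We prove that, for every $k$,
$$\|\Delta\|_k\le Cn^{-1/2}.\tag{15}$$
Parallel transport along $m$ gives a $C$-Lipschitz curve of rotations $O(t)$ with $O(t)o=m(t)$. Let $Y'(t)=O(t)^TY(t)$. For $n^{-1/2}\le\delta\le\pi$ and tangent vectors $x$ at $o$ with $|x|\le1$, define
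$$f_{t,x}=\delta^{-1}W\big[\rho(Y'(t),\exp_o\delta x)-\rho(Y'(t),o)\big].$$
These functions are uniformly bounded, and $f_{t,0}=0$. By (3),
$$|f_{t,x}-f_{t',x'}|\le CW\big(\min\{1,|t-t'|/s(t)\}+|x-x'|\big).$$
With $u=|t-t'|+|x-x'|$, (8) gives $\|f_{t,x}-f_{t',x'}\|_3\le Cu^{1/3}$. The Lipschitz bound on $\rho$ also gives $|f_{t,x}-f_{t',x'}|\le C\sqrt n\,u$.

Chain along dyadic nets down to mesh $1/n$. Level $i$ has at most $C2^{i(d+1)}$ links, and the final remainder is at most $Cn^{-1/2}$. For even $k\ge4(d+2)$, (13) shows that $S_\delta=\sup_{t,x}|(P_n-E)f_{t,x}|$ satisfies
$$\|S_\delta\|_k\le Cn^{-1/2}+C\sum_{i\ge0:\ 2^i\le2n}2^{i(d+1)/k}\big(n^{-1/2}2^{-i/3}+n^{-1+1/k}\big)\le Cn^{-1/2}.$$

If $\delta/2<d_{\mathcal M}(\widehat m(t),m(t))\le\delta$ for some $t$, then (iv) forces $S_\delta\ge h\delta/8$. This event has probability at most $C(\delta\sqrt n)^{-k}$. Summing over $\delta=\pi2^{-i}$ gives $P(\Delta>u/\sqrt n)\le Cu^{-k}$ for $u\ge1$. Since $k$ can be arbitrarily large, (15) follows.

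**Signed weights.** The function $f=W[\rho(Y(t),p)-\rho(Y(t),p')]$ is bounded by $\pi B\,d_{\mathcal M}(p,p')$ and is $C$-Lipschitz in $(t,p,p')$. Apply (14) on a net of mesh $1/n$. With probability at least $1-1/n$, for all $(t,p,p')$,
$$|P_nf-Ef|\le C\sqrt{\log n/n}\;d_{\mathcal M}(p,p')+C/n.$$
Taking $p=\widehat m(t)$ and $p'=m(t)$, and using (iv), gives $\Delta\le C\sqrt{\log n/n}$ on this event. Elsewhere $\Delta\le\pi$. ∎

### C Upper bound in Theorem 2

Put $\gamma=1/(b\sqrt n)\le1$ and $\Gamma=(\Delta/b)(1+\Delta/b)$. By (15), $\|\Gamma\|_k\le C\gamma$ for every $k$. With $j$ as in Section 3.2,
$$|\widetilde v-\dot m|\le|e_j|+2\sqrt b\,\Gamma,\qquad\int_0^1|e_j|^q\,dt\le C/\lambda.\tag{16}$$
The second inequality follows from $|e_j|\le C$, together with (6) when $\alpha>0$. Since $\sqrt b\le C\lambda^{-1/q}$, this proves the upper bound for $r\le n^{-1/2}$.

Assume from now on that $b=r>n^{-1/2}$, so that $s(t)\ge b$. Define
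$$V(t)=|\dot Y(t)+\dot m(t)|,\qquad U(t)=b\,E[WV(t)/s(t)^2].$$
The function $U$ measures the sensitivity of (9) to an error in position.

**Lemma 4.** *We have $U\le C$ and $\int_0^1U^2\,dt\le C/\lambda$.*

**Proof.** The first bound follows from (8) and $s\ge b$. It also settles the case $\alpha=0$. Let $\alpha>0$. By Cauchy–Schwarz and (8),
$$U^2\le C\,E[Wb^2V^2/s^3].$$

Take a dyadic interval $I$ of length $\ell=2^{-i}\ge b$, with the notation preceding Lemma 3. For a far curve, $b^2V^2/s^3\le C\psi_\ell(s)$.

For a near curve, put $\omega=Y+m$ and $R(\omega)=(b^2+|\omega|^2)^{1/2}$, which is comparable to $s$. Then $|DR|\le1$, and the eigenvalues of $D^2R$ lie between $b^2/R^3$ and $1/R$. The vector $v=\dot Y(t_0)+w$ is constant, and $\dot\omega-v=\eta+e$. Since $D^2R[v,v]\ge0$,
$$\frac{b^2V^2}{R^3}\le D^2R[\dot\omega,\dot\omega]\le2\frac d{dt}\big(DR(\omega)v\big)+\frac{|\eta+e|^2}R.$$
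Integrating and using (10), we obtain for both kinds of curve
$$\int_I\frac{b^2V^2}{s^3}\,dt\le C\int_I\psi_\ell(s)\,dt+C\int_I\frac{|e|^2+\ell^{2\alpha}}s\,dt.$$

Multiply by $W$, take expectations and sum over $I$. By (8) and (12), $\int U^2\le C\mathcal E_i$. This holds for every $i\ge0$ with $2^{-i}\ge b$. There are at least $c\lambda$ such indices, and $\sum_i\mathcal E_i\le C$. ∎

Fix a time at which (9) holds. Put $Q=H+mm^T$, whose eigenvalues are at least $h$. We claim that
$$\begin{aligned}|K(Y,\widehat m)-K(Y,m)|&\le C\Gamma/s,\\ \big|(K(Y,\widehat m)-K(Y,m))[\dot z,\cdot\,]\big|&\le C\Gamma b\,(V/s^2+1/s).\end{aligned}\tag{17}$$
If $d_{\mathcal M}(\widehat m,m)\le s/2$, integrate (1) and (2) along the geodesic from $m$ to $\widehat m$. On it, the derivative of the cutoff is at most $C/s$. The resulting bounds are $C\Delta/s^2$ and $C\Delta(V/s^2+1/s)$. Otherwise $s<2\Delta$, and the left sides are at most $C/b$ and $C(V/b+1)$. Then (17) follows from $1\le4\Delta^2/s^2$, $1\le2\Delta/s$ and $s\ge b$.

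Let $\Theta$ be the sum of the norms $|P_nf-Ef|$ over the four functions
$$f=WD_p^2\rho(z),\qquad WD^2\rho(z)[\dot z,(0,\cdot)],\qquad W/s,\qquad WbV/s^2.$$
Each is bounded by $CW/s$. By (8), $\|f\|_3\le Cb^{-2/3}$, and also $|f|\le C/b$. Since $n^{-1/4}\le b^{1/2}$, (13) gives $\|\Theta\|_k\le C\gamma b^{1/3}$ for every $k$.

Now $K(Y,m)=D^2\rho(z)$, the second function $f$ has mean zero by (9), and $|\langle\widehat m,\dot m\rangle|\le C\Delta$. Therefore (17) yields
$$|\widehat Q-Q|\le C\Gamma(1+\Theta)+\Theta,\qquad|\widehat Q\dot m+\widehat G|\le C\Gamma(U+b+\Theta)+\Theta.\tag{18}$$
By (5),
$$\widehat v-\dot m=\widehat Q_+^{-1}\big[(\widehat Q_+-\widehat Q)(\widetilde v-\dot m)-(\widehat Q\dot m+\widehat G)\big].$$
Here $|\widehat Q_+^{-1}|\le1/h$ and $|\widehat Q_+-\widehat Q|\le|\widehat Q-Q|$ in operator norm. Combining (16), (18) and Hölder's inequality, for almost every $t$,
$$\|\widehat v(t)-\dot m(t)\|_q\le C\gamma\big(|e_j(t)|+U(t)+b^{1/3}\big).$$
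Raise to the power $q$ and integrate. By (16), Lemma 4 and $b^{q/3}\le C/\lambda$, the integral is at most $C\gamma^q/\lambda$. ∎

### D Proof of the lower bounds

**Lemma 5.** *Let $\varsigma$ be a finite signed measure on $\{y:s(y,o)\ge2b\}$. Suppose that $\int s(y,o)^{-1}|\varsigma|(dy)\le\varepsilon$, and that $g=\int\log_oy\,\varsigma(dy)$ satisfies $|g|\le b/3$. Put*
$$M=1-\varsigma(\mathcal M),\qquad F(p)=M\rho(o,p)+\int\rho(y,p)\,\varsigma(dy).$$
*If $\varepsilon$ is small enough, depending on $d$ and $h$, then $F$ has a unique minimizer $\exp_ox_0$, the growth condition (iv) holds, and $|g|/2\le|x_0|\le3|g|$.*

**Proof.** We have $|M-1|\le\pi\varepsilon$. For $|x|\le\pi$, write $F(\exp_ox)=M|x|^2/2+\mathcal G(x)$, so that $D\mathcal G(0)=-g$. Let $x_0$ be a minimizer. By (4) at the origin,
$$0\ge(M/2-C\varepsilon)|x_0|^2-|g||x_0|.$$
Hence $|x_0|\le3|g|\le b$, and $x_0$ is a critical point. By (4) at $x_0$,
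$$F(\exp_ox)-F(\exp_ox_0)\ge(M/2-C\varepsilon)|x-x_0|^2\ge\tfrac h2d_{\mathcal M}(\exp_ox,\exp_ox_0)^2.$$
Finally, (1) gives $|Mx_0-g|=|D\mathcal G(x_0)-D\mathcal G(0)|\le C\varepsilon|x_0|$, so $|x_0|\ge|g|/2$. ∎

**Lower bound in Theorem 2, and Corollary 1.** For Theorem 2, take $W\equiv Z\equiv1$. For Corollary 1, take $Z=(W-1)/B$. In both cases $|Z|\le1$ and $\kappa=E[WZ]\in(0,1]$.

Let $\nu$ be given by Example 1 if $\alpha>0$, and by Example 2 if $\alpha=0$. Fix a small constant $\epsilon$. For $0\le\theta\le1$, define a law $P_\theta$ by the following conditional distribution of $Y$ given the regressor:

- $Y$ is the constant curve $\pm\mathbf u_1$ with probability $\frac\epsilon2(1\pm\theta Z)$;
- $Y$ is drawn according to the subprobability measure $\epsilon\nu$;
- $Y\equiv o$ with the remaining probability $M$.

The observations are independent. At time $t$, the loss has the form in Lemma 5, with
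$$\varsigma=\frac\epsilon2\sum_\pm(1\pm\theta\kappa)\,\delta_{\pm\mathbf u_1}+\epsilon\nu_t,$$
where $\nu_t$ is the image of $\nu$ under evaluation at $t$. By symmetry, $g=g_0\mathbf u_1$ with $g_0=\pi\epsilon\kappa\theta/2$.

Suppose that $g_0\le c_1b$, where $c_1\le1/3$ is a small constant. By property (a) and Lemma 5, condition (iv) holds and $d_{\mathcal M}(m(t),o)\le b$. Thus $s(Y(t),m(t))\ge b\ge r$, and the process belongs to $\mathcal P(\alpha,r)$.

Under $P_0$, $m\equiv o$. In Corollary 1 we have $EZ=0$, so the marginal law of $Y$ does not depend on $\theta$. Its Fréchet mean curve is therefore $o$, and its curves lie within distance $\pi-2b$ of $o$, as required.

Under $P_\theta$, uniqueness and reflection symmetry give $m(t)=\exp_o(x(t)\mathbf u_1)$, with $|x(t)|\le3g_0$. By (1) and property (a), the third derivative in $x$ of $\int\rho(y(t),\exp_o(x\mathbf u_1))\,\nu(dy)$ is at most $C/b$ for $|x|\le b$. Its first derivative vanishes at zero. The critical point equation therefore reads
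$$\big(M+\epsilon+\epsilon\Lambda(t)\big)\,x(t)=g_0+O(\epsilon g_0^2/b).$$
Since $|\Lambda|\le C$, the coefficient on the left lies in $[1/2,2]$. Property (b) gives, for small $c_1$,
$$|x(t_i)-x(t_i')|\ge\epsilon g_0\big(\tfrac12-Cc_1\big)\ge\epsilon g_0/4.$$
Apply Hölder's inequality on each interval $[t_i,t_i']$ and sum, to obtain
$$\|\dot m\|_{L^q}^q\ge\frac c{b\lambda}\,g_0^q\,b^{1-q}=\frac c\lambda\Big(\frac{g_0}b\Big)^q.\tag{19}$$

Choose $\theta=c_2n^{-1/2}$, with $c_2\le1/2$ so small that $g_0\le c_1b$. For one observation, including the regressor, $\chi^2(P_\theta,P_0)\le\theta^2$. The Kullback–Leibler divergence between the samples is thus at most $1/4$, and their total variation distance is at most $1/2$.

Every estimator consequently has expected $L^q$ error at least $\|\dot m\|_{L^q}/4$ under one of the two laws, where $m$ is the predictor under $P_\theta$. By (19), this is the lower bound in (7). ∎

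**Sharpness in Theorem 1.** Use Example 1 with $W\equiv1$, $b=4^{-j}$ and $\theta$ a small multiple of $b$. By (19), $\|\dot m\|_{L^2}\ge cj^{-1/2}$. Since $m$ stays within $b$ of $o$, we have $|\Pi_j\dot m|\le2^{1-j}$. The triangle inequality proves the claim. ∎

**Lower bounds in Theorem 3.** For nonnegative weights, use the same two laws. Their predictors are at distance at least $g_0/2\ge cn^{-1/2}$, by Lemma 5.

For signed weights, use Example 3 with independent observations. Under $P^{(i)}$, $EW=1$, and the loss has the form in Lemma 5 with $b=\beta/2$ and
$$\varsigma=\tfrac\theta2\,E\big[\sigma_i\,\delta_{y_\sigma(t)}\big].$$
The lemma applies for large $n$, because $\theta/\beta\to0$. Hence these processes belong to $\mathcal P^\pm(\alpha)$.

Outside $(i/N,(i+1)/N)$, the measure $\varsigma$ vanishes and $m(t)=o$. At the midpoint of this interval,
$$|g|=\frac{\theta(\pi-\sqrt2\beta)}{2\sqrt2}\ge\theta.$$
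The $N$ predictors are therefore pairwise at supremum distance at least $\theta/2$.

Each sample law has Kullback–Leibler divergence at most $n\theta^2$ from the sample law with $\theta=0$. Take $\theta^2=(\log N)/(20n)$. By Fano's inequality [19, Chapter 2], the probability of misidentifying $i$ is bounded away from zero. The minimax risk is thus at least $c\theta\ge c\sqrt{\log n/n}$. ∎
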